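\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Sampled Primal-Dual Method for Sparse Empirical Risk Minimization\\ below the $\sqrt{n\kappa}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated stochastic methods minimize a regularized empirical risk with $n$ samples, $d$ features and condition number $\kappa\ge n$ at the cost of about $\sqrt{\kappa/n}$ passes over the non-zero data. We give a primal-dual method whose total running time is that of about $(\kappa/n)^{1/3}+(d/n)^{1/4}\sqrt{\kappa/n}$ passes, provided the non-zeros are spread evenly over the rows and columns. The saving is polynomial at every density when $d\ll n\ll\kappa$. The losses are arbitrary smooth convex functions, and the regularizer need not be separable.
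\end{abstract}

\section{Introduction}

We study the regularized empirical risk minimization problem
\begin{equation}\label{eq:erm}
\min_{x\in\R^d}\Big\{P(x):=\frac1n\sum_{i=1}^n f_i(a_i^\top x)+g(x)\Big\}.
\end{equation}
Each $f_i:\R\to\R$ is convex with a $(1/\gamma)$-Lipschitz derivative. The function $g$ is proper, closed and $\mu$-strongly convex, and is accessed through its proximal mapping. Logistic regression and the squared-hinge support vector machine, with ridge or elastic-net penalties, are examples. Let $A$ be the matrix with rows $a_i^\top$, and let
\[
\kappa:=\max\big\{n,\ \max_i\|a_i\|^2/(\mu\gamma)\big\}.
\]

The stochastic dual-averaging primal-dual method (SDAPD) of Tan, Qian, Ma and Zhang \cite[Theorem 3.5]{TQMZ} reaches expected squared distance $\epsilon$ from the solution in $O(\sqrt{n\kappa}\log(1/\epsilon))$ iterations. If $g$ is separable and a proportion $\rho$ of the entries of $A$ is non-zero, its running time is
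\begin{equation}\label{eq:old}
O\big(\rho d\,\sqrt{n\kappa}\,\log(1/\epsilon)\big).
\end{equation}
Alacaoglu, Cevher and Wright \cite{ACW} record \eqref{eq:old} as the best bound for sparse problems and match it with another method. The factor $\sqrt{n\kappa}$ is optimal for black-box finite sums in high dimension \cite{WS}, but that lower bound does not cover an explicit matrix with $d\ll n$. For least squares, Agarwal et al.\ \cite{AKK} replace it by $n+\sqrt{d\kappa}$. Their extension to other losses assumes $1/M\le f_i''\le M$ and pays a power of $M$, and they leave more general losses open. The sparsifiers of \cite{JLLS} require symmetry and growth conditions on the losses. Entrywise sampling \cite{CJST} gains when the entries of $A$ have very uneven sizes. Interior-point methods \cite{BLSS,LPTWY,JKZ} remove the polynomial dependence on $\kappa$, but their bounds are at least $d^2$ however sparse $A$ is.

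In this paper we improve \eqref{eq:old} with no further assumption on the losses. If $d\le n$, and each row and each column of $A$ has a proportion $O(\rho)$ of non-zeros, we solve \eqref{eq:erm} in time
\begin{equation}\label{eq:new}
\Ot\Big(\rho d\,\big(n^{2/3}\kappa^{1/3}+\sqrt{m\kappa}\big)\log(1/\epsilon)\Big),\qquad m=\max\big\{d,\sqrt{n/\rho}\big\}\le\sqrt{nd}.
\end{equation}
Here a proximal mapping of $g$ is charged $\Ot(d)$ operations, and $g$ need not be separable. Theorem~\ref{thm:main} gives a bound for arbitrary row and column counts.

\medskip\noindent{\bf Notation.} We assume $d\le n$. Rows of $A$ have at most $s$ non-zeros and columns have at most $\nu$, where $1\le s\le d$ and $s\le\nu\le n$. The number $m\in[d,\sqrt{nd}]$ is a parameter, and
\[
\mathcal T:=sn+(s^2\nu nd\kappa)^{1/3}+s\sqrt{m\kappa}+d\sqrt{\nu\kappa/m}.
\]
The solution of \eqref{eq:erm} is $x^*$. The norm $\|\cdot\|$ is Euclidean, and $u_\pm=\max\{\pm u,0\}$. We count exact real arithmetic operations, and $\Ot$ hides powers of $\log(2n\kappa)$. We set
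\[
L:=C_0\log(2n\kappa),\qquad \delta:=L^{-8},
\]
with $C_0$ a sufficiently large absolute constant. The constants written $C$ or hidden in $O(\cdot)$ do not depend on $C_0$. A quantity is called \emph{polynomial} if it is bounded by a fixed polynomial in $n,\kappa,L$. Such quantities are below $2^L$.

\section{The Sampled Primal-Dual Algorithm}\label{sec:alg}

Suppose we know $x^0$ and $R_0\ge\|x^0-x^*\|$. Substitute $x^0+R_0x$ for $x$ and divide $P$ by $\mu R_0^2$. Divide each $a_i$ by $\sqrt{n\mu\gamma}$, absorbing all scalings into $f_i$, and move the linear part of each loss into $g$. This gives the following setting, which is in force until Section~\ref{sec:main}.

\begin{assumption}\label{ass}
The objective is $\sum_if_i(a_i^\top x)+g(x)$. Each $f_i$ is convex and $1$-smooth with $f_i'(0)=0$, and $g$ is $1$-strongly convex. Moreover, $\|a_i\|\le r:=\sqrt{\kappa/n}$ and $\|x^*\|\le1$.
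\end{assumption}

Algorithm~\ref{alg:1} finds a point within distance $1/6$ of $x^*$. Its steps are defined below. It has to overcome three difficulties.
\begin{enumerate}
\item[(i)] A loss may be flat on one side, so the objective need not have a small sparsifier. We replace each loss by a few hinges, and keep a dual estimate in $(0,1)$ for each hinge. Relative to this estimate the hinge grows on both sides.
\item[(ii)] The dual estimates of unsampled hinges must improve too. A leave-one-out argument shows that the minimizer of the sampled problem moves nearly all of them correctly.
\item[(iii)] The sample may still have about $n$ terms. Few of them have curvature at any given point, and Section~\ref{sec:sparse} finds those without scanning the others.
\end{enumerate}

\begin{algorithm}[t]
\caption{Sampled primal-dual method}\label{alg:1}
\begin{algorithmic}[1]
\State Set the center of every row to $0$
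\For{$W=2^{\lceil\log_2\kappa\rceil+2},\dots,8,4$}
\State Build the hinges; set $k\gets0\in\R^N$, $\Psi\gets8\kappa^2$, $\bar x\gets\prox_g(0)$
\While{$\Psi>W/4$}\Comment{one round}
\State Draw the sampled objective $H$ in \eqref{eq:H}
\State Replace $\bar x$ by a point with $H(\bar x)\le\min H+e^{-3L}$\label{line:solve}
\State Add $1/4$ to $k_j$ if $v_{j,+}(\bar x)\ge v_{j,-}(\bar x)$, and $-1/4$ otherwise; clip $k_j$ to $[-L,L]$
\State $\Psi\gets(1-\frac1{50L})\Psi$
\EndWhile
\State Update the centers by \eqref{eq:center}
\EndFor
\State \Return $\bar x$
\end{algorithmic}
\end{algorithm}

\subsection{Reduction to hinges}

Fix a row and drop its index. Write $u^*=a^\top x^*\in[-r,r]$. The row has a \emph{center} $u_0\in[-r,r]$, and we put
\[
E(u):=f(u)-f(u_0)-f'(u_0)(u-u_0).
\]
Let $\mathcal E$ be the sum of $E(u^*)$ over all rows. Initially $\mathcal E\le\kappa/2$.

For each sign $\pm$ we choose knots $u_1,u_2,\dots$ that run from $u_0$ to $\pm r$. Let $y_l=|f'(u_l)-f'(u_0)|$ and $e_l=\delta^2(y_l+\frac1{nr})$. If the choice $u_{l+1}=\pm r$ gives $y_{l+1}\le y_l+e_l$, we make it and stop. Otherwise bisection finds $u_{l+1}$ with $y_{l+1}-y_l\in[e_l/2,e_l]$. Every knot $u_l$ except the last defines a slope $\sigma=y_{l+1}-y_l$ and an affine function $h(x)=\pm\sigma(a^\top x-u_l)$. Each row yields $O(L/\delta^2)$ such functions.

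Number the functions of all rows as $h_j(x)=\alpha_j^\top x+\beta_j$, $j\le N$, with slopes $\sigma_j$. Then $n\le N=\Ot(n)$ and $\|\alpha_j\|,|\beta_j|\le r\sigma_j$. Define
\[
G(x):=g(x)+\sum_if_i'(u_{i,0})a_i^\top x,\qquad V(h,\pi):=h_+-\pi h,\qquad h_j^*:=h_j(x^*).
\]
Given dual estimates $\pi\in[0,1]^N$, bisection finds a new center $u'\in[-r,r]$ with
\begin{equation}\label{eq:center}
\Big|f'(u')-f'(u_0)-\frac1{1+\delta^2}\sum_j\pm\sigma_j\pi_j\Big|\le\frac{\delta^2}{nr}.
\end{equation}
The sum runs over the hinges of the row, each with its own sign.

\begin{lemma}\label{lem:hinge}
Let $\mathcal E\le W$ and $W\ge4$. There is $\pi^*\in[0,1]^N$ such that, with $V_j^*:=V(h_j^*,\pi_j^*)$,
\begin{equation}\label{eq:comp}
-\sum_j\pi_j^*\alpha_j\in\partial G(x^*),\qquad\sum_jV_j^*\le\frac{\delta W}4,\qquad\sum_j(\sigma_j^2-4|h_j^*|)_+\le\frac W4.
\end{equation}
If $\sum_jV(h_j^*,\pi_j)\le W/4$, then the new centers have $\mathcal E\le W/2$.
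\end{lemma}

\begin{proof}
Fix a row, and let $y^*=|f'(u^*)-f'(u_0)|$. If $u^*=u_0$, take $\pi^*=0$ on this row. Otherwise, on one side, $u^*$ lies beyond some $u_l$ but not beyond $u_{l+1}$. On that side take $\pi^*=1$ for the hinges before $l$, and choose $\pi_l^*$ with $y_l+\pi_l^*\sigma_l=y^*$. Take $\pi^*=0$ elsewhere. The first claim is then the optimality condition at $x^*$. Only hinge $l$ can have $V^*\ne0$, and
\[
V_l^*\le e_l|u^*-u_l|\le\delta^2E(u^*)+2\delta^2/n.
\]
Summing over the rows gives the second claim.

Next consider any hinge $l\ge1$ such that $u^*$ is not beyond $u_{l-1}$. Smoothness gives $|u_l-u^*|\ge\sigma_{l-1}\ge\sigma_l/4$, so $\sigma_l^2\le4|h_l^*|$. Every other hinge has $y_{l+1}\le2(y^*+\frac1{nr})$, so their squared slopes sum to $O(\delta^2)(y^*+\frac1{nr})^2$. Since $(y^*)^2\le2E(u^*)$, the third claim follows.

Finally, regard the $h_j$ of the row as functions of $u$. Comparing derivatives between consecutive knots gives
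\[
E\le\sum_j(h_j)_+\le(1+\delta^2)E+2\delta^2/n\quad\text{on }[-r,r].
\]
By \eqref{eq:center}, the new error of the row is at most
\[
E(u^*)-E(u')-\frac{\sum_j\pi_j(h_j^*-h_j(u'))}{1+\delta^2}+\frac{2\delta^2}n\le\delta^2E(u^*)+\sum_jV(h_j^*,\pi_j)+\frac{4\delta^2}n.
\]
The sum over the rows is at most $W/2$.
\end{proof}

\subsection{The sampled problem}

In every round $\Psi>W/4\ge1$. The state $(k,\Psi)$ determines
\[
\pi_j=\frac1{1+e^{-k_j}},\qquad w_j=\pi_j(1-\pi_j),\qquad\tau=\frac{\delta\Psi}N,\qquad t_j=\frac\tau{w_j}+\delta\sigma_j^2.
\]
Each hinge gives two \emph{terms} $e=(j,\pm)$. When $e$ and $j$ occur together, $j$ is the hinge of $e$. Set
\[
c_{j,+}=1-\pi_j,\qquad v_{j,+}=h_j-\pi_jt_j,\qquad c_{j,-}=\pi_j,\qquad v_{j,-}=-h_j-(1-\pi_j)t_j.
\]
Progress is measured by the potential
\[
\Phi_j(k_j):=\tau\big[(1-\pi_j^*)e^{k_j}+\pi_j^*e^{-k_j}\big]+|h_j^*|\log\big(1+e^{-k_j\operatorname{sign}h_j^*}\big).
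\]
We will maintain the invariant
\begin{equation}\label{eq:inv}
\sum_j\Phi_j\le\Psi,\qquad\sum_jw_j|h_j(\bar x)|\le\Psi/\delta.
\end{equation}
It holds at the start of each while loop, because $\sum_j\sigma_j\le2nr$ and $\|\prox_g(0)\|\le2+\kappa$. The latter bound holds because $g$ has a subgradient of norm at most $\kappa$ at $x^*$. Until Section~\ref{sec:main} we consider one round that starts with \eqref{eq:comp} and \eqref{eq:inv}.

Define
\[
X_j:=\tau\big[(1-\pi_j^*)e^{k_j}+\pi_j^*e^{-k_j}\big]+V(h_j^*,\pi_j),\qquad\psi_j:=|\pi_j-\pi_j^*|\big(\tau/w_j+|h_j^*|\big).
\]
We have $(\pi-\pi^*)/w=(1-\pi^*)e^k-\pi^*e^{-k}+1-2\pi^*$, and the smaller of $(1-\pi^*)e^k$ and $\pi^*e^{-k}$ is at most $1/2$. Also $V(h,\pi)=|h|\,|\pi-1_{h>0}|$. Together with $|k_j|\le L$, these identities give
\begin{equation}\label{eq:pot}
\begin{gathered}
|\psi_j-X_j|\le2\tau+V_j^*,\qquad|\Phi_j'-\operatorname{sign}(\pi_j-\pi_j^*)\psi_j|\le\tau+V_j^*,\\
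|\Phi_j'''|\le\Phi_j''\le X_j\le\Phi_j\le4LX_j.
\end{gathered}
\end{equation}
Since $w_j|h_j^*|\le X_j$, we obtain from \eqref{eq:comp}--\eqref{eq:pot} that
\begin{equation}\label{eq:sums}
\sum_jw_j\sigma_j^2\le5\Psi,\qquad\sum_jw_jt_j\le6\delta\Psi,\qquad\sum_j|\pi_j-\pi_j^*|t_j\le3\Psi.
\end{equation}

The sampling probabilities come from regularized $\ell_1$ Lewis weights, computed by the iteration of Cohen and Peng \cite{CP}. Let $b_j=w_j(\alpha_j,\beta_j)\in\R^{d+1}$ and $M(\ell)=\sum_jb_jb_j^\top/\ell_j+(\Psi/d)I$.

\begin{lemma}\label{lem:lewis}
In time $\Ot(s(n+\sqrt{d\kappa}))$, and with probability at least $1-\delta$, one can find $\ell\in\R^N$ such that $\ell_j\ge d/N$, $\sum_j\ell_j=O(d)$ and $b_j^\top M(\ell)^{-1}b_j\le\ell_j^2$.
\end{lemma}

\begin{proof}
We use the following result \cite[Theorem 5 and the lemma on computing leverage scores]{AKK}. Let $Z\in\R^{N'\times d'}$ have full column rank and $s'$-sparse rows, and let $K=\operatorname{tr}(Z^\top Z)/\lambda_{\min}(Z^\top Z)$. In time $s'(N'+\sqrt{d'K})$, up to logarithmic factors, one can with high probability estimate every leverage score $\varsigma_j$ of $Z$ by some $\tilde\varsigma_j\in[\varsigma_j,2\varsigma_j+1/N']$. Entrywise medians reduce the failure probability to $e^{-L}$.

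Let $Z$ consist of the rows $b_j^\top/\sqrt{\ell_j}$ and the block $\sqrt{\Psi/d}\,I$. If all $\ell_j\ge d/N$, then \eqref{eq:sums} gives $K\le d+1+10Nr^2=\Ot(\kappa)$. Start at $\ell=\mathbf1$ and iterate $\ell_j\gets(\ell_j(\tilde\varsigma_j+d/N))^{1/2}$, which preserves $\ell_j\ge d/N$. Up to a factor $\sqrt2$, this applies the map
\[
\ell_j\mapsto\big(b_j^\top M(\ell)^{-1}b_j+\ell_jd/N\big)^{1/2}.
\]
That map halves the distance $\max_j|\log(\ell_j/\ell_j')|$. So after $O(\log L)$ steps, $\ell_j$ is within a constant factor of $\varsigma_j+d/N$. Hence $\sum_j\ell_j=O(d)$ and $b_j^\top M(\ell)^{-1}b_j\le C\ell_j^2$. Replace $\ell$ by $C\ell$ and use $M(C\ell)\succeq M(\ell)/C$.
\end{proof}

Set
\[
\Lambda=L^3/\delta^3,\qquad p_e=\min\{1,\ \Lambda\ell_jc_e/w_j+m/N\},\qquad n_e=\lceil p_eN/m\rceil.
\]
The following choices are all independent. Let $\omega_e$ equal $1/p_e$ with probability $p_e$, and $0$ otherwise. Divide $[0,\delta t_j]$ into $n_e$ equal closed intervals, and let $I_e$ be one of them, chosen uniformly. Let $\phi_e$ be the differentiable convex function that vanishes to the left of $I_e$, is quadratic on $I_e$, and has slope $1$ to its right. The sampled objective is
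\begin{equation}\label{eq:H}
H(x):=G(x)+\sum_j\pi_jh_j(x)+(1+5\delta)\sum_e\omega_ec_e\phi_e(v_e(x)).
\end{equation}
Let $\hat x$ be its minimizer, and write $\hat v_e=v_e(\hat x)$ and $v_e^*=v_e(x^*)$. Put $c_{j,\pm}^*=(\pi_j^*-\pi_j)_\pm$, so that $0\le c_e^*\le c_e$. Strong monotonicity of $\partial G$ and \eqref{eq:comp} give
\begin{equation}\label{eq:mono}
\|\hat x-x^*\|^2\le\sum_e\big[c_e^*-(1+5\delta)\omega_ec_e\phi_e'(\hat v_e)\big](\hat v_e-v_e^*).
\end{equation}
In particular $\|\hat x\|$ is always polynomial.

Let $D_e(x)=c_e(v_e(x)-\delta t_j)_+$, $D=\sum_eD_e$ and $\tilde D=\sum_e\omega_eD_e$. Since $c_e\ge w_j$, \eqref{eq:sums} yields the two-sided growth
\begin{equation}\label{eq:two}
\sum_jw_j|h_j(x)|\le D(x)+2\sum_jw_jt_j\le D(x)+\Psi.
\end{equation}

\subsection{Analysis of one round}

We first show that sampling does not underestimate $D$. The iterated covering in the proof goes back to Bourgain, Lindenstrauss and Milman \cite{BLM}; see also \cite{JLLS}.

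\begin{lemma}\label{lem:unif}
With probability at least $1-\delta$,
\begin{equation}\label{eq:unif}
D(\hat x)\le(1+4\delta)\tilde D(\hat x)+10\delta\Psi+\tfrac12\|\hat x-x^*\|^2.
\end{equation}
\end{lemma}

\begin{proof}
On $\R^{d+1}$ define $\|\bx\|_\star=\sum_j|b_j^\top\bx|+\sqrt\Psi\|\bx\|$ and $|\bx|=\max_j|b_j^\top\bx|/\ell_j$. Lemma~\ref{lem:lewis} gives
\[
|\bx|^2\le\bx^\top M(\ell)\bx\le|\bx|\,\|\bx\|_\star+\|\bx\|_\star^2/d.
\]
So $|\bx|\le2$ on the unit ball $\mathcal K$ of $\|\cdot\|_\star$. A subset of $\mathcal K$ with $|\cdot|$-diameter at most $t$, where $t\ge1/d$, has diameter at most $\sqrt{6t}$ in the Euclidean norm defined by $M(\ell)$.

The dual Sudakov inequality \cite[(3.15)]{LT} states that a Euclidean ball of radius $R$ is covered by $\exp(CR^2\mathsf m^2/t^2)$ balls of radius $t$ in a seminorm, where $\mathsf m$ is the mean seminorm of a standard Gaussian vector. Here $\mathsf m^2=O(L)$. So the subset splits into $e^{CL/t}$ sets of diameter at most $t/2$. For $t<1/d$, a volume argument gives such a splitting into $e^{Cd}\le e^{C/t}$ sets. By induction, for every $t\le4$ we can partition $\mathcal K$ into $e^{CL/t}$ cells of diameter at most $t$.

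Extend $D_e$ to $\R^{d+1}$ by reading $h_j(x)$ as $(\alpha_j,\beta_j)^\top\bx$, so that $x$ corresponds to $\bx=(x,1)$. Fix $\varrho>0$. We claim that, with probability at least $1-\Ot(e^{-L})$,
\begin{equation}\label{eq:ball}
D\le(1+\delta)\tilde D+\delta\varrho\quad\text{on }\varrho\mathcal K.
\end{equation}
Terms with $p_e=1$ can be ignored. For the others, $u_e(\bx)=D_e(\varrho\bx)/(\varrho p_e)$ vanishes at $0$ and is $(1/\Lambda)$-Lipschitz for $|\cdot|$. Hence $0\le u_e\le2/\Lambda$ on $\mathcal K$. Let $\mathsf n(\bx,t)$ be the number of sampled terms with $u_e(\bx)\ge t$, and let $\bar{\mathsf n}(\bx,t)$ be its mean.

Put $\zeta=\delta/8$. For fixed $\bx$ and $t$, the Chernoff bound gives $\Pr[\mathsf n<(1-\zeta)\bar{\mathsf n}-a/\zeta]\le e^{-a}$. Take a geometric grid of ratio $1-\zeta$ that covers $[\zeta/(2N),2/\Lambda]$. For each grid value $t'$, apply this bound at level $(1-\zeta)t'$ to one point in each cell of diameter $\zeta t'\Lambda$, with $a=CL/(\zeta t'\Lambda)$. A union bound, followed by rounding $t$ down to the grid, gives
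\[
\mathsf n(\bx,(1-3\zeta)t)\ge(1-\zeta)\bar{\mathsf n}(\bx,t)-\frac{CL}{\zeta^2t\Lambda}\qquad\text{for all }\bx\in\mathcal K,\ t\in\Big[\frac\zeta{2N},\frac2\Lambda\Big].
\]
Integration over $t$ gives
\[
\frac{\tilde D(\varrho\bx)}{(1-3\zeta)\varrho}\ge(1-\zeta)\Big(\frac{D(\varrho\bx)}\varrho-\zeta\Big)-\frac{CL^2}{\zeta^2\Lambda},
\]
which implies \eqref{eq:ball}.

Apply \eqref{eq:ball} to all $\varrho=2^i\Psi$ with $0\le i\le L+1$. By \eqref{eq:two}, $\|(\hat x,1)\|_\star\le D(\hat x)+4\Psi+\|\hat x-x^*\|^2$. So $(\hat x,1)$ lies in one of these balls whose radius is at most twice the right-hand side. Rearranging gives \eqref{eq:unif}.
\end{proof}

The next lemma rests on the observation behind Clarkson's sampling lemma \cite{Cla}: an inactive term has no effect on the minimizer.

\begin{lemma}\label{lem:Y}
With probability $1-O(\sqrt\delta)$, inequality \eqref{eq:unif} holds and
\begin{equation}\label{eq:Y}
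Y:=\tfrac12\|\hat x-x^*\|^2+\delta\tilde D(\hat x)+\sum_{e:\,\hat v_e\le0}\big[c_e(v_e^*)_++c_e^*|\hat v_e|\big]\le\sqrt\delta\,\Psi.
\end{equation}
In that case $\|\hat x\|\le2\sqrt\Psi$ and $\sum_jw_j|h_j(\hat x)|\le3\Psi/\sqrt\delta$.
\end{lemma}

\begin{proof}
We insert three bounds into \eqref{eq:mono}. The first two are
\[
c_e^*\hat v_e\le D_e(\hat x)+\delta t_jc_e^*-c_e^*(\hat v_e)_-,\qquad c_e\phi_e'(\hat v_e)(\hat v_e-v_e^*)\ge D_e(\hat x)-1_{\hat v_e>0}\,c_e(v_e^*)_+.
\]
For the third, sum over the two terms of hinge $j$. We have $\sum c_e(v_e^*)_+\le V(h_j^*,\pi_j)$ and $\sum c_e^*v_e^*\ge(\pi_j^*-\pi_j)h_j^*-w_jt_j$. Therefore
\[
-\sum c_e^*v_e^*\le-\sum c_e(v_e^*)_++V_j^*+w_jt_j.
\]
With \eqref{eq:comp} and \eqref{eq:sums}, we find that \eqref{eq:unif} implies
\[
Y\le\Xi+C\delta\Psi,\qquad\Xi:=\sum_e1_{\hat v_e>0}\big((1+5\delta)\omega_e-1\big)c_e(v_e^*)_+.
\]

The event $\{\hat v_e>0\}$ is independent of $\omega_e$. To see this, fix all other random choices. If $\hat v_e\le0$ for one value of $\omega_e$, then term $e$ has zero gradient at $\hat x$. So $\hat x$ is also the minimizer for the other value.

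Since $\sum_ec_e(v_e^*)_+\le\sum_jX_j\le\Psi$, we get $\E\Xi\le5\delta\Psi$, and $\Xi\ge-\Psi$ always. By Lemma~\ref{lem:unif}, the expectation of $Y$ restricted to the event \eqref{eq:unif} is $O(\delta\Psi)$. Markov's inequality gives \eqref{eq:Y}. The last claims follow from \eqref{eq:two}, \eqref{eq:unif} and \eqref{eq:Y}.
\end{proof}

\begin{lemma}\label{lem:round}
Suppose the event of Lemma~\ref{lem:Y} occurs and line~\ref{line:solve} of Algorithm~\ref{alg:1} succeeds. Then \eqref{eq:inv} holds after the round.
\end{lemma}

\begin{proof}
Strong convexity gives $\|\bar x-\hat x\|\le e^{-L}$, so $|h_j(\bar x)-h_j(\hat x)|\le\tau\le t_j/4$. Call $j$ \emph{wrong} if its step has the sign opposite to $\pi_j^*-\pi_j$.

Suppose $j$ is wrong and $\pi_j^*>\pi_j$, and let $e=(j,+)$. Since $v_{j,+}+v_{j,-}=-t_j$, we have $\hat v_e\le-t_j/4$. Hence
\[
\psi_j\le c_e^*t_j+c_e(h_j^*)_++\pi_j^*(h_j^*)_-\le4c_e^*|\hat v_e|+c_e(v_e^*)_++w_jt_j+V_j^*.
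\]
The case $\pi_j^*<\pi_j$ is symmetric. By \eqref{eq:Y}, the sum of $\psi_j$ over wrong $j$ is $O(\sqrt\delta\,\Psi)$.

By \eqref{eq:pot} and Taylor's formula, the step changes $\Phi_j$ by at most
\[
\pm\tfrac14\Phi_j'+\tfrac1{16}X_j\le-\tfrac3{16}X_j+\tfrac12\psi_j1_{j\text{ wrong}}+\tau+V_j^*.
\]
Clipping adds at most $(\tau+|h_j^*|)e^{-L}\le\tau$, and decreasing $\tau$ only decreases $\Phi_j$. Since $X_j\ge\Phi_j/(4L)$, the new total potential is at most
\[
\Big(1-\frac1{25L}+O(\sqrt\delta)\Big)\Psi\le\Big(1-\frac1{50L}\Big)\Psi.
\]
The second part of \eqref{eq:inv} follows from Lemma~\ref{lem:Y}, because $w_j$ and $\Psi$ change by factors below $2$.
\end{proof}

\begin{remark}
The bound $\sum_jw_j|h_j^*|\le\Psi$ plays the role that the $\ell_1$ stability of the central path plays in long-step interior-point methods \cite{JKZ}.
\end{remark}

\section{Efficient Implementation on Sparse Data}\label{sec:sparse}

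We now carry out line~\ref{line:solve} in time $\Ot(\mathcal T)$, on the event of Lemma~\ref{lem:Y}. Let $S$ be the set of sampled terms with $\alpha_j\ne0$. Write $H=G_0+F$ with $F=\sum_{e\in S}F_e$, where $F_e$ is the corresponding summand in \eqref{eq:H} and $G_0$ is $g$ plus an affine function. We treat $S$ as non-empty, since otherwise there is nothing to track.

Each $F_e$ is affine on either side of the slab $\mathcal S_e=\{x:v_e(x)\in I_e\}$, which has unit normal $\hat a_e=\alpha_j/\|\alpha_j\|$. Since $n_e\le2p_eN/m$ and $\|\alpha_j\|^2\le r^2t_j/\delta$, each $F_e$ is $\lambda$-smooth with
\[
\lambda:=4Nr^2/(\delta^2m)=\Ot(\kappa/m).
\]
Each coordinate occurs in at most $\nu'$ terms, for a number $\nu'=\Ot(\nu)$ that we take to be at least $\nu$. By Cauchy--Schwarz in each coordinate, $\|\sum_eu_e\hat a_e\|^2\le\nu'\sum_eu_e^2$ for all scalars $u_e$. Thus $F$ is $\lambda\nu'$-smooth.

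Define, with sums over all $2N$ terms,
\[
Q(x)=\sum_e\frac{p_e|h_j(x)|}{\delta t_j},\qquad\|\Delta\|_Q=\sum_e\frac{p_e|\alpha_j^\top\Delta|}{\delta t_j},\qquad\Gamma=\sum_e\Big(\frac{p_e\|\alpha_j\|}{\delta t_j}\Big)^2.
\]
We have $p_e^2\le2\Lambda\ell_jc_e/w_j+2m^2/N^2$, $1/t_j\le w_j/\tau$ and $m^2\le Nd$. Hence $\Psi\Gamma=\Ot(d\kappa)$. Set
\[
B=\lceil d/s\rceil,\qquad U=\frac N{\delta^4}+\Big(\frac{\Psi\Gamma N\nu'}s\Big)^{1/3}+L\sqrt{\lambda(m^2+B^2\nu')}.
\]
Then $sU=\Ot(\mathcal T)$.

Write $\gap=H-H(\hat x)$. The point $\bar x$ held at the start of the round satisfies
\begin{equation}\label{eq:warm}
Q(\bar x),\,Q(\hat x)\le2N/\delta^3\le U,\qquad\gap(\bar x)\le e^L.
\end{equation}
The bounds on $Q$ follow from \eqref{eq:inv} and Lemma~\ref{lem:Y}. For the last bound, note that $H-g$ has a polynomial Lipschitz constant in every round. The point $\bar x$ is $\prox_g(0)$ or a near-minimizer of the previous $H$, so $\|\bar x\|$ and $g(\bar x)-g(x^*)$ have polynomial upper bounds. Also $g(\hat x)\ge g(x^*)-\kappa\|\hat x-x^*\|$.

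Because the intervals $I_e$ are random, few slabs pass near any point.

\begin{lemma}\label{lem:count}
With probability at least $1-\delta$, for all $x,\Delta\in\R^d$ and $t\ge0$,
\[
\sum_{e\in S}\min\Big\{1,\frac{|\hat a_e^\top\Delta|+t}{\dist(x,\mathcal S_e)}\Big\}\le CL\big(mL+\|\Delta\|_Q+t\sqrt{2N\Gamma}\big).
\]
A fraction with zero denominator counts as $1$.
\end{lemma}

\begin{proof}
The inequality $\dist(x,\mathcal S_e)\le|\hat a_e^\top\Delta|+t$ says that $I_e$ meets the interval with center $v_e(x)$ and radius $|\alpha_j^\top\Delta|+t\|\alpha_j\|$. Since $p_e/n_e\le m/N$, the expected number of sampled terms that satisfy it is at most
\[
\bar{\mathsf n}:=2\|\Delta\|_Q+2t\sqrt{2N\Gamma}+4m.
\]
Which of the candidate intervals are met depends only on the signs of $O(N^2)$ affine functions of $(x,\Delta,t)\in\R^{2d+1}$. These have $e^{O(dL)}$ sign patterns. By the Chernoff bound and a union bound, the count is at most $2\bar{\mathsf n}+O(dL)$ for all $(x,\Delta,t)$. Apply this to $(x,2^i\Delta,2^it)$ for $0\le i\le L+1$, and sum with weights $2^{1-i}$. The remaining terms contribute at most $2^{-L}|S|\le1$.
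\end{proof}

Algorithm~\ref{alg:2} is a mini-batch loopless Katyusha method \cite{AZ,KHR} with two additions. A subgradient step on $Q$ limits the number of slabs that are crossed. A pull towards old iterates, one for each dyadic time scale, makes the products $\hat a_e^\top z_0$ cheap to follow. A single randomly refreshed anchor of this kind appears in \cite{AM}. The parameters are
\begin{gather*}
\theta=\frac BU,\qquad q=\frac B{4m},\qquad T=\Big\lceil\frac{30L}\theta\Big\rceil,\qquad I=\lceil\log_2T\rceil,\\
\beta=\frac{\theta R^2}U,\qquad\eta_t=\frac{(1-\theta/3)^{T-t}}{2\theta\lambda(\nu'+q^{-2})}.
\end{gather*}
They satisfy $\theta\le q\le1/4$ and $\eta_T/\theta\ge L^2/32$.

\begin{algorithm}[t]
\caption{Anchored variance-reduced method}\label{alg:2}
\begin{algorithmic}[1]
\State {\bf Input:} a point $z$ and a radius $R$. Set $z_0=\dots=z_I=z$ and $y=\tilde x=\bar x$
\For{$t=1,\dots,T$}
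\State $x\gets\theta z_0+q\tilde x+(1-\theta-q)y$
\State Put each $e\in S$ in $S_t$ independently with probability $q$
\State $\tilde\nabla\gets\nabla F(\tilde x)+q^{-1}\sum_{e\in S_t}(\nabla F_e(x)-\nabla F_e(\tilde x))$
\State Draw $B$ summands of $Q$ uniformly and independently; let $\tilde\partial$ be $2N/B$ times the sum of their subgradients at $z_0$
\State $z^+\gets\argmin_u\big\{\eta_tG_0(u)+\ip{\eta_t\tilde\nabla+\beta\tilde\partial,u}+\frac12\sum_{i=0}^I2^{-i}\|u-z_i\|^2\big\}$
\State $y^+\gets x+\theta(z^+-z_0)$ and $y\gets y^+$; with probability $q$, set $\tilde x\gets y^+$ (a \emph{snapshot})
\State Draw $J\in\{0,\dots,I\}$ with $\Pr[J\ge i]=2^{-i}$; set $z_0,\dots,z_J\gets z^+$
\EndFor
\State \Return $\tilde x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:conv}
Let $e^{-3L}\le R\le2\sqrt\Psi$ and $\E\|z-\hat x\|^2\le R^2$. The output of Algorithm~\ref{alg:2} has expected gap at most $R^2/8$. Moreover, with $\mathcal D:=\frac12\sum_{i\ge1}2^{-i}\|z^+-z_i\|^2$,
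\begin{equation}\label{eq:move}
\sum_{t\le T}\E\mathcal D=O(LR^2),\qquad\sum_{t\le T}\E\|x-\tilde x\|_Q+\sum_{t<T}\E\|y^+-\tilde x\|_Q=O(LU/q).
\end{equation}
Here and below, $z_i$, $y$ and $\tilde x$ denote values at the start of step $t$.
\end{lemma}

\begin{proof}
For a function $\varphi\ge0$ put
\begin{align*}
\mathcal L_\varphi&=(1-q-\tfrac\theta2)\varphi(y)+(1+\tfrac\theta{2q})\varphi(\tilde x),\\
\mathcal R_\varphi&=\varphi(y^+)-q\varphi(\tilde x)-(1-\theta-q)\varphi(y).
\end{align*}
Condition on the past. The snapshot rule gives
\begin{equation}\label{eq:lyap}
\E\mathcal L_\varphi^+=\mathcal L_\varphi-\tfrac\theta2\big(\varphi(y)+\varphi(\tilde x)\big)+\E\mathcal R_\varphi\le(1-\tfrac\theta3)\mathcal L_\varphi+\E\mathcal R_\varphi.
\end{equation}
Let $\mathcal H=\frac12\sum_i\|z_i-\hat x\|^2$. The optimality of $z^+$ and the law of $J$ give
\[
\eta_t\big(G_0(z^+)-G_0(\hat x)\big)+\ip{\eta_t\tilde\nabla+\beta\tilde\partial,z^+-\hat x}\le\mathcal H-\E_J\mathcal H^+-\mathcal D-\tfrac12\|z^+-z_0\|^2.
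\]
Let $\mathcal B=F(\tilde x)-F(x)-\ip{\nabla F(x),\tilde x-x}$. Convexity and smoothness of each $F_e$ give $\E\|\tilde\nabla-\nabla F(x)\|^2\le2\lambda\mathcal B/q$. Also $\E\|\tilde\partial\|^2\le\Gamma':=(\nu'+2N/B)\Gamma$. By Young's inequality, the expected inner product above is at least
\[
\eta_t\E\ip{\nabla F(x),z^+-\hat x}+\beta\big(Q(z_0)-Q(\hat x)\big)-\frac{2\eta_t^2\lambda}q\mathcal B-\beta^2\Gamma'-\tfrac14\E\|z^+-z_0\|^2.
\]
Smoothness of $F$ and convexity of $F$ and $G_0$ give
\[
\theta\big[\ip{\nabla F(x),z^+-\hat x}+G_0(z^+)-G_0(\hat x)\big]\ge\mathcal R_{\gap}+q\mathcal B-\tfrac12\lambda\nu'\theta^2\|z^+-z_0\|^2.
\]
By the choice of $\eta_t$, the terms in $\mathcal B$ and $\|z^+-z_0\|^2$ can be dropped when these inequalities are combined. With \eqref{eq:warm} and \eqref{eq:lyap}, this leaves
\[
\frac{\eta_t}\theta\E\mathcal L_{\gap}^+-\frac{\eta_{t-1}}\theta\mathcal L_{\gap}+\beta Q(z_0)+\E\mathcal D\le\mathcal H-\E\mathcal H^++\beta U+\beta^2\Gamma'.
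\]

Sum over $t$. Initially $\E\mathcal H=O(LR^2)$ and $(\eta_0/\theta)\mathcal L_{\gap}\le2e^{-8L}\le R^2$. We have $T\beta U=O(LR^2)$. Since $B\nu'+2N\le4N\nu'/s$, the choice of $U$ gives $T\beta^2\Gamma'=O(LR^2)$. So the final expected gap is $O(R^2/L)\le R^2/8$, and
\[
\sum_t\E\mathcal D=O(LR^2),\qquad\sum_t\E Q(z_0)=O(LU/\theta).
\]
Convexity gives $\mathcal R_Q\le\theta Q(z^+)$. So \eqref{eq:lyap} and \eqref{eq:warm} yield $\sum_t\E Q(\tilde x)=O(LU/\theta)$. Finally,
\[
\|y^+-\tilde x\|_Q\le\theta\big(Q(z^+)+Q(\tilde x)\big)+(1-q)\|y-\tilde x\|_Q,
\]
and the same holds with $(x,z_0)$ in place of $(y^+,z^+)$. A snapshot resets $y-\tilde x$ to zero. Summing proves the second bound in \eqref{eq:move}.
\end{proof}

It remains to compute $\tilde\nabla$ while skipping the terms whose gradient has not changed. We use the $\ell_2$ sampling estimator of \cite{CHW}, arranged over dyadic scales as in the matrix-vector maintenance of \cite{CJJS}.

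\begin{lemma}\label{lem:cost}
Assume the hypotheses of Lemma~\ref{lem:conv} and the event of Lemma~\ref{lem:count}. There is an implementation of Algorithm~\ref{alg:2} that errs with probability at most $e^{-L}$. It uses $T=\Ot(sU/d)$ proximal mappings and, up to its first error, $\Ot(sU)$ operations in expectation.
\end{lemma}

\begin{proof}
The vectors of the algorithm are stored explicitly. Updating them and drawing $\tilde\partial$ costs $\Ot(d)$ per step, and so $\Ot(sU)$ in total. The data below need not be updated after the last step.

\emph{Following $z_0$.} We keep estimates $\hat z_e$ with $|\hat z_e-\hat a_e^\top z_0|\le\xi:=U/\sqrt{2N\Gamma}$. Write $z_0=z_I+\sum_{i<I}(z_i-z_{i+1})$. We store the exact products with $z_I$, and estimates of accuracy $\xi/I$ for each difference $\Delta$.

If $\|\Delta\|\le\xi/I$, the estimate is zero. Otherwise draw a coordinate $l$ with probability $\Delta_l^2/\|\Delta\|^2$. For every $e$, the number $\hat a_{e,l}\|\Delta\|^2/\Delta_l$ has mean $\hat a_e^\top\Delta$ and variance at most $\|\Delta\|^2$. It is non-zero for at most $\nu'$ terms. Take the median of $O(L)$ averages, each of $\lceil4I^2\|\Delta\|^2/\xi^2\rceil$ fresh draws. All estimates are then accurate with probability at least $1-e^{-2L}$, and the cost is $\Ot(d+\nu'\|\Delta\|^2/\xi^2)$.

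A step with $J<I$ creates one new non-zero difference, namely $z^+-z_{J+1}$. Discarding an estimate costs no more than creating it. Steps with $J=I$ occur $O(1)$ times in expectation and cost $O(sN)$ each. By \eqref{eq:move}, the expected total work, which also bounds the number of changes to the $\hat z_e$, is
\[
\Ot(dT+sN+\nu'R^2/\xi^2)=\Ot(sU).
\]

\emph{Following the slabs.} To \emph{examine} $e$ means to record $o_e=\hat a_e^\top\tilde x$ and $r_e=\dist(\tilde x,\mathcal S_e)$, and to update its contribution to $\nabla F(\tilde x)$. This costs $O(s)$. All terms are examined at the start. Later examinations happen just after snapshots, when $y=\tilde x$.

Let $\chi$ denote the current point. It is $x$ before $z^+$ is computed and $y^+$ afterwards. Run the linear recursions for $x,y,\tilde x$ on scalars, starting from $o_e$ and with $\hat z_e$ in place of $\hat a_e^\top z_0$ and $\hat a_e^\top z^+$. This gives an estimate $\hat\chi_e$ of $\hat a_e^\top\chi$. Its error is at most $\theta\xi\mathsf a_e$, where $\mathsf a_e$ counts the steps since the last examination, including the current one. Put $d_e=\max\{|\hat\chi_e-o_e|,\theta\xi\mathsf a_e\}$. Then
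\begin{equation}\label{eq:de}
\tfrac12|\hat a_e^\top\chi-o_e|\le d_e\le|\hat a_e^\top\chi-o_e|+\theta\xi\mathsf a_e.
\end{equation}
Call $e$ \emph{stale} if $d_e\ge r_e/16$, and \emph{flagged} if $d_e\ge r_e/2$. At each snapshot we examine all stale terms. Just after a snapshot, every term therefore satisfies
\begin{equation}\label{eq:fresh}
|\hat a_e^\top\tilde x-o_e|\le r_e/8,\qquad\theta\xi\mathsf a_e\le r_e/16,\qquad\dist(\tilde x,\mathcal S_e)\le2r_e.
\end{equation}
An unexamined term has $r_e>0$ and has stayed on the same side of its slab, so $\nabla F(\tilde x)$ is exact. Likewise $\nabla F_e(x)=\nabla F_e(\tilde x)$ for unflagged $e$. Hence only the flagged members of $S_t$ need to be drawn, at cost $\Ot(s)$ each.

The stale and flagged sets are maintained lazily. Draw the snapshot times in advance. While $\hat z_e$ is constant, subtract it from the scalar estimates for $y$ and $\tilde x$. The resulting pair evolves by $2\times2$ matrices that are common to all terms. A binary tree of their products gives $\hat\chi_e$ at any step in time $\Ot(1)$. Up to the next snapshot, $\hat\chi_e$ follows a fixed affine recursion with positive coefficient, so it is monotone. From that snapshot on, it moves monotonically towards $\hat z_e$. So the status of $e$ changes $O(1)$ times, at steps found by binary search and kept in a priority queue. Each examination and each change of $\hat z_e$ thus causes $\Ot(1)$ further work.

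\emph{Counting.} Let $\mathsf a$ count the steps since the last snapshot, including the current one, so $\E\mathsf a\le1/q$. Put $m_e=|\hat a_e^\top(\chi-\tilde x)|+\theta\xi\mathsf a$. Since $\theta\xi\sqrt{2N\Gamma}=B$, Lemma~\ref{lem:count} gives
\[
\Sigma(\chi):=\sum_{e\in S}\min\Big\{1,\frac{m_e}{\dist(\tilde x,\mathcal S_e)}\Big\}=\Ot\big(m+\|\chi-\tilde x\|_Q+B\mathsf a\big).
\]
By \eqref{eq:de} and \eqref{eq:fresh}, a flagged term has $m_e\ge r_e/4$. So at most $8\Sigma(x)$ terms are flagged at $x$. From one examination of $e$ to the next, the values of $m_e$ at the snapshots sum to at least $r_e/16$. So the number of re-examinations is at most $32$ times the sum of $\Sigma(y^+)$ over the snapshots.

Flagged terms are drawn, and snapshots occur, with probability $q$. By \eqref{eq:move}, the expected number of these operations of cost $\Ot(s)$ is
\[
O(q)\sum_t\E\big[\Sigma(x)+\Sigma(y^+)\big]=\Ot(qTm+U+TB)=\Ot(U).\qedhere
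\]
\end{proof}

\section{Overall Complexity}\label{sec:main}

We now combine the two sections.

\begin{theorem}\label{thm:main}
Consider problem \eqref{eq:erm} with $d\le n$, and let $m\in[d,\sqrt{nd}]$. Given $x^0\in\R^d$ and $\epsilon\in(0,1/2)$, a randomized algorithm returns $x$ with
\[
\E\|x-x^*\|^2\le\epsilon\|x^0-x^*\|^2.
\]
It uses $\Ot(\mathcal T\log(1/\epsilon))$ arithmetic operations, where
\[
\mathcal T=sn+(s^2\nu nd\kappa)^{1/3}+s\sqrt{m\kappa}+d\sqrt{\nu\kappa/m}.
\]
It also uses $\Ot((\mathcal T/d)\log(1/\epsilon))$ proximal mappings of $g$ and $\Ot(n\log(1/\epsilon))$ evaluations of the derivatives $f_i'$.
\end{theorem}

\begin{proof}
First work under Assumption~\ref{ass}. For line~\ref{line:solve}, run Algorithm~\ref{alg:2} with $z=0$ and $R=2\sqrt\Psi$. Repeat with the last output as $z$ and with $R$ halved, keeping $\bar x$ fixed, and stop after the first run with $R\le e^{-2L}$. By Lemma~\ref{lem:conv} and strong convexity, each of these $O(L)$ runs supplies the hypothesis of the next. The final expected gap is at most $e^{-4L}$. Abort the round if its cost exceeds $1/\delta$ times the bound on its expectation.

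By Markov's inequality and Lemmas~\ref{lem:lewis}--\ref{lem:cost}, a round costs $\Ot(\mathcal T)$ and preserves \eqref{eq:inv} with probability $1-O(\sqrt\delta)$. At the end of a while loop, $\sum_jV(h_j^*,\pi_j)\le\Psi\le W/4$. So Lemma~\ref{lem:hinge} gives $\mathcal E\le W$ for the next value of $W$. There are $O(L^3)$ rounds and $\sqrt\delta=L^{-4}$, so all rounds succeed with probability at least $3/4$. The last round has $\Psi\le2$, and \eqref{eq:Y} then gives $\|\bar x-x^*\|\le1/6$.

Return to the original scaling. Given a point within $R_0$ of $x^*$, run Algorithm~\ref{alg:1} independently $O(L)$ times. Select an output that lies within $R_0/3$ of more than half of the outputs. With probability at least $1-e^{-L}$, such an output exists and is within $R_0/2$ of $x^*$.

Finally, we remove the need to know $R_0$. The proximal gradient map with step $1/(\kappa\mu)$ is a contraction with factor $\kappa/(1+\kappa)$. If it sends $x$ to $x'$, then $R_0:=(1+\kappa)\|x-x'\|$ satisfies
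\[
\|x-x^*\|\le R_0\le2(1+\kappa)\|x-x^*\|.
\]
If $R_0=0$, stop. Otherwise apply $\lceil\log_2(4+4\kappa)\rceil$ halvings. Keep the result if it is within $2R_0$ of $x$, and keep $x$ if not. With probability at least $1-Le^{-L}$ the distance to $x^*$ is halved, and it never grows by more than a factor $6(1+\kappa)$. So the expected squared distance is at least halved. Repeating this $\lceil\log_2(1/\epsilon)\rceil$ times proves the theorem.
\end{proof}

\begin{corollary}\label{cor}
Let $1/d\le\rho\le1$. Suppose each row of $A$ has $O(\rho d)$ non-zeros, each column has $O(\rho n)$ non-zeros, and a proximal mapping of $g$ costs $\Ot(d)$. Then the running time is bounded by \eqref{eq:new}, and in particular by
\[
\Ot\Big(\rho nd\,\Big[\Big(\frac\kappa n\Big)^{1/3}+\Big(\frac dn\Big)^{1/4}\sqrt{\frac\kappa n}\,\Big]\log\frac1\epsilon\Big).
\]
\end{corollary}

\begin{proof}
Take $s=O(\rho d)$, $\nu=O(\rho n)$ and $m=\max\{d,\sqrt{n/\rho}\}$. Since $\kappa\ge n$, the first two terms of $\mathcal T$ are $O(\rho d\,n^{2/3}\kappa^{1/3})$. The last two are $O(\rho d\sqrt{m\kappa})$.
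\end{proof}

\begin{remark}
Up to logarithms, Corollary~\ref{cor} improves on \eqref{eq:old} by a factor of at least $\min\{(\kappa/n)^{1/6},(n/d)^{1/4}\}$. For example, take $O(1)$ non-zeros per row, $n=d^{3/2}$ and $\kappa=d^2$. The time falls from $d^{7/4}$ to $d^{5/3}$, while the interior-point bounds are at least $d^2$. When $\rho\ge n/d^2$ and $\kappa\ge n^4/d^3$, the bound \eqref{eq:new} becomes $\Ot(\rho d\sqrt{d\kappa}\log(1/\epsilon))$. This is the least-squares bound of \cite{AKK}, now for every smooth convex loss.
\end{remark}

\begin{remark}
The bound \eqref{eq:old} depends only on the average density, whereas Theorem~\ref{thm:main} depends on the largest row and column counts. If a few rows or columns are much denser than the rest, SDAPD can still be faster.
\end{remark}

\section{Conclusion}

For tall data with evenly spread non-zeros, the running time $\rho d\sqrt{n\kappa}$ of accelerated stochastic primal-dual methods can be lowered by a polynomial factor, for all smooth convex losses and without separability of the regularizer. The result is theoretical: the logarithmic factors are large, and we have not implemented the method. We do not know whether the least-squares bound $\Ot(s(n+\sqrt{d\kappa}))$ can be reached for all losses and all sparsity patterns.

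\end{document}
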